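# Sharp sample size thresholds for the adaptive group LASSO in varying coefficient models with longitudinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed number of covariates, adaptive group LASSO penalties based on the within-group $L_1$ and $L_2$ norms have the same oracle properties. We ask how many subjects they need when the model is large. We consider $n$ subjects seen at $J$ common times and $p$ independent Gaussian covariate processes with bounded serial dependence. The $s$ nonzero coefficient curves are not concentrated on a few times, and the errors are independent of the covariates. For the $L_\gamma$ norm with $1\le\gamma\le2$, the answer changes at $\log p\asymp J^{2-2/\gamma}$.

Below this point, and under a minimum signal condition, a $K$-stage procedure with a smoothed check loss selects the true model once $n/s$ exceeds an explicit constant. The constant is sharp for this procedure in the worst case. For $\gamma=2$ it equals $2,4/3,8/7,\dots$ for $K=1,2,3,\dots$. For every $\gamma>1$ it tends to one, which no method can improve.

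Above this point, when $p$ is superpolynomial in the other dimensions and in $K$, reweighting by earlier estimates does not help. If the nonzero coefficients are equal and $n\le(2-\delta)sJ^{2/\gamma-2}\log p$, no relevant covariate is ever selected, whatever the coercive convex loss. Thus the $L_1$ version can need about $2s\log p$ subjects where the $L_2$ version needs $(1+\delta)s$.

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani, 1993) describe covariate effects that change over time. After a basis expansion, each covariate is represented by a group of parameters, so variable selection becomes group selection. Wang et al. (2008) took this approach for longitudinal mean regression, and Noh et al. (2012) took it for quantile regression.

Tang et al. (2013) proposed a family of penalties for longitudinal quantile regression. They combine the $L_\gamma$ norm of each group with an adaptive group weight of the kind used by Zou (2006). The case $\gamma=2$ is a weighted group LASSO (Yuan and Lin, 2006), while $\gamma=1$ gives a linear program. For a fixed number of covariates, they showed that both choices select consistently and attain the oracle rate, and they indicated that the same holds for any $\gamma\ge1$. Their larger simulation has 100 covariates, 200 subjects and 30 visits. A theory with fixed dimension cannot say how many subjects such a design requires, how many the adaptive weights save, or whether the norm still makes no difference.

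Suppose that $n$ subjects are measured at times $t_1,\dots,t_J$, giving $N=nJ$ observations, and that

$$
y_{ij}=\sum_{k=1}^p x_{ij}^{(k)}\beta_k(t_j)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J. \tag{1}
$$

The errors may be dependent, and they may include a baseline curve. Let $S$ be the set of covariates with nonzero coefficients, and let $s=|S|$. We use one parameter for each covariate and visit, so even an oracle that knows $S$ needs $s$ subjects to fit the model.

Sharp thresholds are known mainly for single convex programs. The LASSO needs about $2s\log p$ observations (Wainwright, 2009). Versions for several responses were obtained by Obozinski et al. (2011), Negahban and Wainwright (2011) and Wang et al. (2013). In noiseless recovery with long groups, the group LASSO needs about two observations per active parameter (Stojnic et al., 2009; Donoho et al., 2013). Other algorithms approach one observation per parameter in related noiseless models. Examples are message passing with James–Stein shrinkage (Donoho et al., 2013) and, for identically distributed Gaussian coefficients, correlation screening (Baron et al., 2009).

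Less is known about adaptive and multi-stage penalties (Candès et al., 2008; Zhang, 2010; Wang and Yin, 2010). The high dimensional results of Wei and Huang (2010) and Huang et al. (2010) start from a consistent initial estimator. They do not cover sample sizes at which the first stage fails. For ungrouped noiseless recovery, Khajehnejad et al. (2015) proved that a second stage strictly improves the threshold for certain coefficient distributions. We know of no exact threshold for a given number of stages.

In this paper we obtain such thresholds for Gaussian covariates. If $\log p=o(J^{2-2/\gamma})$, each stage of our procedure either completes the selection or spends a fixed fraction of the remaining degrees of freedom on new relevant covariates. The fraction is $1/2$ for $\gamma=2$. Hence $O\{\log(1/\delta)\}$ stages suffice with $(1+\delta)s$ subjects, however unequal the covariate effects are. We also show that the condition on $p$ is sharp in order. Beyond it, reweighting can fail to find even one relevant covariate. The equivalence of the norms therefore does not extend to large models.

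Section 2 describes the procedure, and Section 3 states the results. Section 4 discusses their scope. All proofs are in the Appendix.

## 2. The proposed method

### 2.1. Estimation

Let $\theta_{kj}=\beta_k(t_j)$ and $\theta_k=(\theta_{k1},\dots,\theta_{kJ})'$. These are the coefficients in a linear B-spline basis with knots at the visit times. Let $x_{kj}\in\mathbb R^n$ contain covariate $k$ at visit $j$, and let $X_{B,j}$ be the matrix with columns $x_{kj}$, $k\in B$. Write $Y$ for the $n\times J$ array of responses and $X\theta$ for the array with columns $\sum_k\theta_{kj}x_{kj}$.

The Euclidean norm is $\|\cdot\|$. For $v,w\in\mathbb R^J$, and for arrays $U,R$ with columns $u_j,r_j\in\mathbb R^n$, define

$$
|v|_\gamma=\Big(\frac1J\sum_j|v_j|^\gamma\Big)^{1/\gamma},\quad |U|_\gamma=\big|(\|u_j\|)_j\big|_\gamma,\quad \langle v,w\rangle=\frac{v'w}{J},\quad \langle U,R\rangle=\frac1J\sum_ju_j'r_j .
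$$

Throughout, $1\le\gamma\le2$ is fixed and $a=\gamma/(\gamma-1)\in[2,\infty]$. Thus $J^{2/a}=J^{2-2/\gamma}$.

Let $\rho_\tau(r)=r\{\tau-I(r<0)\}$ be the check function at a level $\tau\in(0,1)$. For constants $L,\nu>0$, we use the smoothed check loss

$$
\mathcal L(R)=\min_V\Big\{\frac{L}{J\sqrt n}\sum_{i,j}\rho_\tau(r_{ij}-v_{ij})+\nu|V|_\gamma\Big\}
=\max\{\langle U,R\rangle:U\in\mathcal B,\ |U|_a\le\nu\}, \tag{2}
$$

where $\mathcal B=\{U:L(\tau-1)\le\sqrt n\,u_{ij}\le L\tau\text{ for all }i,j\}$. For $\gamma=2$, this is an asymmetric Huber loss with a concomitant scale (Owen, 2007). Its positive homogeneity makes the tuning free of the error scale, as for the square-root LASSO (Belloni et al., 2011; Bunea et al., 2014). Given group weights $\omega_k$, we minimize

$$
\mathcal L(Y-X\vartheta)+\sum_{k=1}^p\omega_k|\vartheta_k|_\gamma \tag{3}
$$

over $\vartheta$.

### 2.2. Computational algorithm

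**Algorithm 1.**

Step 1: Set $T_0=\emptyset$.

Step 2: For $l=1,\dots,K$, minimize (3) with $\omega_k=I(k\notin T_{l-1})$. Form $T_l$ by adding to $T_{l-1}$ every covariate whose group is nonzero in some minimizer.

Step 3: Fit an unpenalized quantile regression on the covariates in $T_K$.

Each stage is a convex program. Any relative interior point of its solution set displays all the covariates to be added. The weights are the limits, as $b\downarrow0$, of the usual weights $\{b/(b+|\tilde\theta_k|_\gamma)\}^{d}$, $d>0$, computed from a pilot $\tilde\theta$, except that a selected covariate stays unpenalized. Zero–one weights were also used by Zhang (2010) and Wang and Yin (2010).

### 2.3. Selection of tuning parameters

For $\gamma>1$ and a standard normal variable $\xi$, define

$$
\mu=(\mathbb E|\xi|^a)^{1/a},\qquad \varphi=\frac1{1+\mu^2},\qquad m_K(\gamma)=\frac{1}{1-(1-\varphi)^K}.
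$$

The score of an irrelevant covariate has norm at most about $\mu\nu$, and a covariate enters only when this norm reaches one. We therefore take $\nu$ slightly below $1/\mu$ and take $L$ to be a large constant. Neither choice requires the error scale or the sizes of the coefficients.

## 3. Large-sample properties

All dimensions and coefficients may depend on $n$. The constants $\Lambda,\kappa\ge1$ below are fixed.

A1 The vectors $(x_{i1}^{(k)},\dots,x_{iJ}^{(k)})'$, $i\le n$, $k\le p$, are independent $N(0,\Gamma)$, where $\Gamma$ is a correlation matrix with eigenvalues at most $\Lambda$.

A2 The error array is independent of the covariates.

A3 For each $k\in S$, $\max_j|\theta_{kj}|\le\kappa|\theta_k|_1$.

A4 $n,s,J\to\infty$ and $\log J=o\{\min(n,s)\}$.

A5 For some sequence $\sigma=\sigma_n>0$, $P(N^{-1}\sum_{i,j}|\epsilon_{ij}|\le\sigma)\to1$ and $\min(n,J)^{1/2}\min_{k\in S}|\theta_k|_2/\sigma\to\infty$.

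Assumption A1 allows exponentially decaying correlation between visits. Assumption A3 restricts the shape of each curve, but not the relative sizes of different curves. If the errors have bounded first moments, A5 holds whenever the norms of the nonzero curves are bounded away from zero.

**Theorem 1.** Suppose that A1, A2 and A4 hold, $1<\gamma\le2$, $K$ is fixed, and $\log p=o(J^{2-2/\gamma})$.

(a) Suppose also that A3 and A5 hold and $\liminf n/s>m_K(\gamma)$. For every sufficiently large constant $L$, there is $\nu_0<1/\mu$ such that $P(T_K=S)\to1$ for every fixed $\nu\in(\nu_0,1/\mu)$. Thus Algorithm 1 returns the oracle estimator with probability tending to one.

(b) Suppose that $\limsup n/s<m_K(\gamma)$. For every sufficiently large constant $L$ and every fixed $\nu\in(0,1/\mu)$, there are constant coefficient curves satisfying A3 and A5 for which $P(S\subset T_K)\to0$.

**Table 1.** The thresholds $m_K(\gamma)$, in subjects per relevant covariate.

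| $\gamma$ | $K=1$ | $K=2$ | $K=3$ | $K\to\infty$ |
|---|---|---|---|---|
| $2$ | $2$ | $4/3$ | $8/7$ | $1$ |
| $3/2$ | $2.37$ | $1.50$ | $1.24$ | $1$ |
| $4/3$ | $2.73$ | $1.67$ | $1.34$ | $1$ |

For each fixed $K$, the threshold decreases strictly with $\gamma$. The common limit cannot be improved, even by searching all subsets.

**Theorem 2.** Suppose that A1 and A2 hold and $n<s$. For every selection rule $\hat S$ and every $b>0$,

$$
\inf P(\hat S=S)\le\frac1{p-s+1}.
$$

The infimum is over models with $s$ relevant covariates that satisfy A3 with $\kappa=2$ and $\min_{k\in S}|\theta_k|_2\ge b$.

We next consider larger $p$ and a much wider class of methods. An *adaptive $L_\gamma$ procedure* solves $K$ programs of the form (3), subject to the following rules.

- Each stage may use any finite, coercive, convex loss in place of $\mathcal L$, and any weights in $[0,\infty]$.
- Covariates that were zero at all earlier stages share one positive weight.
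- The loss and weights may depend on $Y$, the earlier estimates and the covariates selected earlier.
- A fixed measurable rule picks, from each solution set, a minimizer with at most $N$ nonzero groups.

Such a minimizer always exists, because a linear dependence among the fitted contributions of the groups can be used to remove one of them. The class allows the ordinary check loss and power weights. It also allows tuning by an information criterion, with each grid point counted as a stage.

**Theorem 3.** Suppose that A1, A2 and A4 hold, $1\le\gamma\le2$, $J^{2-2/\gamma}=o(\log p)$ and $\log(NKs)=o(\log p)$. Fix $\delta\in(0,1)$, and put $n_*=sJ^{2/\gamma-2}\log p$.

(a) Suppose that all relevant curves equal the same nonzero constant and $n\le(2-\delta)n_*$. Then, with probability tending to one, any given adaptive $L_\gamma$ procedure selects no relevant covariate at any stage.

(b) Suppose that A3 holds, $n\ge(2+\delta)\Lambda^{2/a}\kappa^{2\gamma-2}n_*$, and $(N^{-1}\sum_{i,j}\epsilon_{ij}^2)^{1/2}=o_p(\min_{k\in S}|\theta_k|_1)$. Then one stage with equal weights and a suitable multiple of the loss $\sum_j\|r_j\|$ selects exactly $S$ with probability tending to one.

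Part (a) holds even without noise. The constants in the two parts agree when $\gamma=1$, and for every $\gamma$ when $\Lambda=\kappa=1$. In particular, common adaptive weights leave the $L_1$ penalty at the threshold $2s\log p$ of the ungrouped LASSO.

**Remark 1.** The results separate any two norms $1\le\gamma_1<\gamma_2\le2$. Take standard normal errors, $\beta_k\equiv1$ on $S$, $s=J$, $n=\lceil(1+\delta)s\rceil$ and $\log p\asymp J^{b}$, where $2-2/\gamma_1<b<2-2/\gamma_2$. With $\gamma_2$, Algorithm 1 recovers $S$ in a fixed number of stages. With $\gamma_1$, polynomially many stages find no relevant covariate.

**Remark 2.** Suppose that the covariates are independent across visits and that the curves are step functions on $q$ intervals, each containing $N/q$ observations. After relabeling, the theorems apply with $(n,J)$ replaced by $(N/q,q)$. The threshold in Theorem 1 becomes $N=m_K(\gamma)sq$.

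## 4. Discussion

The results separate the roles of the norm and the weights. The norm determines how many irrelevant covariates can be tolerated when $n$ is proportional to $s$. Within that range, the weights reduce the required number of subjects geometrically to the oracle's requirement. They can do so because one stage finds many relevant covariates even when it estimates their curves poorly.

The scope of the results is limited in several ways. The covariates are Gaussian and mutually independent, and smoothing across visits is covered only as in Remark 2. Under A2, the relevant set is the same at all quantile levels. Theorem 1 is proved for the smoothed loss (2), not for the ordinary check loss. Its sharpness concerns Algorithm 1 with the stated tuning, whereas Theorem 3(a) covers the wider class. We do not claim that A5 is optimal, and we have not treated $\gamma>2$ or the boundary $\log p\asymp J^{2-2/\gamma}$.

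## Appendix

Constants $c,C$ do not depend on $n$, and "with high probability" means with probability tending to one. Put $\tau_0=\min(\tau,1-\tau)$. When $a=\infty$, put $\mu=\{2\log(2J)\}^{1/2}$. We use concentration of Lipschitz functions under the Gaussian and spherical measures, together with the following facts.

(F1) The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001).

(F2) On a uniformly random subspace of $\mathbb R^n$ of dimension at most $(1-c_0)n$, the inequality $\|v\|_1\ge c(c_0)\sqrt n\|v\|$ holds with probability at least $1-2^{-n}$. This is Kashin's theorem (Pisier, 1989, Chapter 6).

(F3) If $H\subset\mathbb R^n$ is a subspace of dimension $d$ and $g\sim N(0,I_n)$, then $\mathbb E\max\{w'g:w\in H,\|w\|_\infty\le1\}\ge cd$. Indeed, this section of the cube has volume at least $2^d$ (Vaaler, 1979), and Urysohn's inequality applies (Pisier, 1989, Chapter 1).

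(F4) If standard Gaussian vectors $g_1,\dots,g_r$ are jointly Gaussian with joint covariance at most $\Lambda I$, then $P(g_j\in B_j\text{ for all }j)\le\prod_jP(g_j\in B_j)^{1/\Lambda}$ (Chen et al., 2015, Theorem 1).

Define the score of covariate $k$ by $Z_k(U)=(x_{kj}'u_j)_{j\le J}$. Consider (3) restricted to $T\cup A$, with weight zero on $T$ and weight one on $A$. Its dual maximizes $\langle U,Y\rangle$ over the compact convex set

$$
\mathcal D(T,A)=\{U\in\mathcal B:\ |U|_a\le\nu,\ Z_k(U)=0\ (k\in T),\ |Z_k(U)|_a\le1\ (k\in A)\}.
$$

Strong duality holds. Every optimal pair $(\hat\theta,U)$, with residual $R=Y-X\hat\theta$, satisfies

$$
\langle U,R\rangle=\mathcal L(R),\qquad \langle Z_k(U),\hat\theta_k\rangle=|\hat\theta_k|_\gamma\quad(k\in A).
$$

We use three consequences. The first is the primal–dual witness argument of Wainwright (2009).

(D1) If a dual solution satisfies $|Z_k(U)|_a<1$ for a set of omitted covariates, adding them with weight one does not change the set of minimizers.

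(D2) If the added covariates vanish in a minimizer of the larger program, each dual solution of the larger program solves the smaller dual.

(D3) If a dual solution has $|U|_a<\nu$, it maximizes $\langle\cdot,R\rangle$ over $\mathcal B$. Hence $u_{ij}r_{ij}\ge L\tau_0|r_{ij}|/\sqrt n$. If no dual solution has $|U|_a<\nu$ and $a<\infty$, the dual solution is unique, by strict convexity of $|\cdot|_a$.

For a set $I$ of covariates, let $E$ be the array with columns $e_j=\sum_{k\in I}\theta_{kj}x_{kj}$. Put

$$
\alpha_j^2=\sum_{k\in I}\theta_{kj}^2,\qquad \alpha^2=\frac1J\sum_j\alpha_j^2=\sum_{k\in I}|\theta_k|_2^2 .
$$

Under A3, $\alpha_j\le\kappa\alpha$.

**Lemma 1.** Suppose that A1 and A2 hold. Let $\mathcal F$ be generated by $E$, the errors and the covariates outside $I$. Let $U$ be $\mathcal F$-measurable with $\max_j\|u_j\|\le\bar u$. For $k\in I$, write $Z_k(U)=M_k+G_k$, where $M_k=\mathbb E\{Z_k(U)\mid\mathcal F\}$. Each of the following holds with conditional probability at least $1-e^{-z^2/2}$.

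(i) For a given $k\in I$, $\ |G_k|_a\le\mu|U|_a+\bar u(\Lambda/J)^{1/a}z$.

(ii) If $a<\infty$, $\alpha>0$ and $|U|_a=\nu$, then, with $b=|I|$ and $C'=a\Lambda(\bar u/\nu)^a/2$,

$$
\Big\{\sum_{k\in I}|Z_k(U)|_a^2\Big\}^{1/2}\ge
\Big\{\Big|\frac{\langle U,E\rangle}{\alpha}\Big|^a+(\mu\nu)^a(b-C')_+^{a/2}\Big\}^{1/a}
-\frac{\bar u\sqrt\Lambda}{J^{1/a}}\,(C\sqrt b+z).
$$

**Proof.** Given $\mathcal F$, the covariates in $I$ are Gaussian and independent across subjects. For one subject their covariance is $I_b\otimes\Gamma-D$, where $0\preceq D\preceq I_b\otimes\Gamma$ and $D$ has rank at most $J$. Thus $\operatorname{tr}D\le\Lambda J$. Let $D_{kj}$ denote the diagonal entries of $D$.

The covariance of $(G_{kj})$ is the entrywise product of $I_b\otimes\Gamma-D$ with a positive semidefinite matrix whose entries are $u_j'u_{j'}$. By Schur's bound, its operator norm is at most $\Lambda\bar u^2$. Its diagonal entries are $v_{kj}^2=\|u_j\|^2(1-D_{kj})$.

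Write $G_k=Bg$ with $g$ standard Gaussian. For every vector $h$,

$$
\|Bh\|_a\le\|Bh\|^{2/a}\|Bh\|_\infty^{1-2/a}\le\Lambda^{1/a}\bar u\|h\|.
$$

Since $\mathbb E|G_k|_a\le\mu|U|_a$, Gaussian concentration gives (i).

For (ii), put $\ell=\bar u\sqrt\Lambda J^{-1/a}$ and $g_k=(\mathbb E|Z_k|_a^a)^{1/a}$, with all expectations conditional on $\mathcal F$. The left side of (ii) and each $|Z_k|_a$ are $\ell$-Lipschitz functions of a standard Gaussian vector. Hence $\mathbb E|Z_k|_a\ge g_k-C\ell$. By Jensen's inequality and concentration, the left side is at least $(\sum_kg_k^2)^{1/2}-\ell(C\sqrt b+z)$ with the stated probability.

For $a\ge2$ we have $(|m+x|^a+|m-x|^a)/2\ge|m|^a+|x|^a$. Therefore $g_k^a\ge|M_k|_a^a+\mu^a|v_k|_a^a$. The triangle inequality in $\ell_{a/2}$ gives

$$
\sum_kg_k^2\ge\Big\{\Big(\sum_k|M_k|_a^2\Big)^{a/2}+\Big(\mu^2\sum_k|v_k|_a^2\Big)^{a/2}\Big\}^{2/a}.
$$

Now $\sum_k\langle\theta_k,M_k\rangle=\langle U,E\rangle$. The Cauchy–Schwarz inequality thus yields $\sum_k|M_k|_a^2\ge\sum_k|M_k|_2^2\ge\langle U,E\rangle^2/\alpha^2$. Finally,

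$$
\frac{|v_k|_a^2}{\nu^2}\ge\frac{|v_k|_a^a}{\nu^a}\ge1-\frac a2\Big(\frac{\bar u}{\nu}\Big)^a\frac1J\sum_jD_{kj},
$$

so $\sum_k|v_k|_a^2\ge\nu^2(b-C')_+$. □

The next lemma constructs dual vectors uniformly over submodels. Its truncation and correction step is in the spirit of Lyubarskii and Vershynin (2010).

**Lemma 2.** Suppose that A1 and A4 hold and $a<\infty$. Let $|S_0|\le(1-c_0)n$. For $k\in S_0$, let $\zeta_k$ be a nonrandom vector with $|\zeta_k|_a=1$ and $\max_j|\zeta_{kj}|\le\kappa$. Fix $\delta>0$. If $L$ is large enough, the following hold with high probability, simultaneously for all disjoint $T,A\subset S_0$, with $d=|T|+|A|$.

(i) For all $j$ and $h$, $\ \|X_{S_0,j}h\|_1\ge cn\|h\|$ and $\|X_{S_0,j}h\|\le3\sqrt n\|h\|$, where $c$ depends only on $c_0$.

(ii) Some $U\in\mathcal B$ satisfies $Z_k(U)=0$ on $T$, $Z_k(U)=\zeta_k$ on $A$, and $|U|_a\le\{|A|/(n-d)\}^{1/2}+\delta$.

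(iii) If $\zeta_{kj}\equiv1$, every $U$ satisfying these equations has $|U|_a\ge\{|A|/(n-d)\}^{1/2}-\delta$.

**Proof.** Part (i) follows from (F1), (F2) and $\log J=o(n)$. The set $X_{S_0,j}'[-1,1]^n$ has support function $\|X_{S_0,j}h\|_1$, so it contains the ball of radius $cn$. Consequently,

$$
\text{every }v\text{ equals }X_{S_0,j}'w\text{ for some }w\text{ with }\|w\|_\infty\le C\|v\|/n. \tag{4}
$$

Fix $T$ and $A$. Let $z_j$ have entries zero on $T$ and $\zeta_{kj}$ on $A$. Let $u_j^*$ be the solution of $X_{T\cup A,j}'u=z_j$ with least Euclidean norm. Then $\|u_j^*\|^2$ is distributed as $\|z_j\|^2/\chi^2_{n-d+1}$, and its direction is uniform and independent of its length. Also, $\|z_j\|/\sqrt{n-d}\le\kappa/\sqrt{c_0}$.

Let $Q$ be the centered cube of half-width $L\tau_0/(2\sqrt n)$. For a small $\delta'>0$, call visit $j$ typical if

$$
\Big|\|u_j^*\|-\frac{\|z_j\|}{\sqrt{n-d}}\Big|\le\delta'\quad\text{and}\quad\operatorname{dist}(u_j^*,Q)\le\delta'.
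$$

A uniform vector on a sphere of bounded radius has expected squared distance at most $C/L^2$ from $Q$, by a fourth moment bound. For large $L$, chi-squared and spherical concentration therefore show that a visit is atypical with probability at most $Ce^{-cn}$.

By (F4), the probability that some pair $(T,A)$ has $r$ atypical visits is at most $3^nJ^r(Ce^{-cn})^{r/\Lambda}$. This tends to zero for a large fixed $r$. Since $r/J\to0$, part (iii) follows.

At a typical visit, project $u_j^*$ onto $Q$, and restore the equations by adding a vector from (4). The added vector has supremum norm at most $C\delta'/\sqrt n$. At an atypical visit, use (4) directly to solve the equations with supremum norm at most $C/\sqrt n$. For large $L$, the resulting array lies in $\mathcal B$, and

$$
|U|_a\le\frac{|(\|z_j\|)_j|_a}{\sqrt{n-d}}+C\delta'+C(r/J)^{1/a}.
$$

The triangle inequality in $\ell_{a/2}$ gives $|(\|z_j\|)_j|_a^2\le\sum_{k\in A}|\zeta_k|_a^2=|A|$. This proves (ii). □

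The third lemma is the main step. If too few covariates are fitted, the dual solution must be correlated with the omitted signal.

**Lemma 3.** Suppose that A1–A5 hold, $a<\infty$, $s\le(1-c_0)n$ and $0<\varphi'<\varphi$. There is $\nu_1<1/\mu$ and, for every large $L$, a constant $c_*\in(0,1)$ with the following property. For each fixed $\nu\in[\nu_1,1/\mu)$, with high probability, simultaneously for all partitions $S=T\cup A\cup I$ with $I\ne\emptyset$ and $|A|\le\varphi'(n-|T|)$:

(i) the maximizer $U$ of $\langle U,Y\rangle$ over $\mathcal D(T,A)$ is unique, and $|U|_a=\nu$;

(ii) $\langle U,E\rangle\ge c_*\sqrt n\,\alpha\min(1,\alpha/\sigma)$.

**Proof.** We first prove (i). At least a fraction $\kappa^{-2}$ of the visits have $\alpha_j>0$. At these visits, the response has a density given the errors and the covariates in $T\cup A$. Almost surely, every residual vector there has at most $s$ zero entries. If $|U|_a<\nu$, then (D3) gives $|U|_a\ge|U|_2\ge L\tau_0\sqrt{c_0}/\kappa$. For large $L$ this exceeds one, whereas $\nu<1$. The contradiction and (D3) prove (i).

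For (ii), condition on the errors, which we may assume satisfy $N^{-1}\sum|\epsilon_{ij}|\le\sigma$. Put

$$
\zeta_{kj}=\operatorname{sign}(\theta_{kj})\,(|\theta_{kj}|/|\theta_k|_\gamma)^{\gamma-1}. \tag{5}
$$

Then $|\zeta_k|_a=1$, $\langle\zeta_k,\theta_k\rangle=|\theta_k|_\gamma$ and $|\zeta_{kj}|\le\kappa^{\gamma-1}\le\kappa$.

Let $\nu_*=\{\varphi'/(1-\varphi')\}^{1/2}<1/\mu$, $c_1=(1/\mu-\nu_*)/3$ and $\nu_1=\nu_*+2c_1$. Let $U^c$ be the element of $\mathcal B$ with least norm $|\cdot|_a$ that solves the equations in Lemma 2(ii). With high probability, it exists and satisfies $|U^c|_a\le\nu-c_1$ for all the partitions considered.

Fix a partition, and put $Y^0=Y-E$. Let $U^0$ be the least-norm maximizer of $\langle\cdot,Y^0\rangle$ over $\mathcal D(T,A)$. Both $U^c$ and $U^0$ depend only on the errors and the covariates in $T\cup A$, so they are independent of $E$. For $k\in A$ we have $\langle Z_k(U^0),\theta_k\rangle\le|\theta_k|_\gamma=\langle Z_k(U^c),\theta_k\rangle$. Hence

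$$
\langle U^0-U^c,Y^0\rangle\le\langle U^0-U^c,\epsilon\rangle\le L\sqrt n\,\sigma. \tag{6}
$$

For a nonrandom $t\in(0,1]$, let $U^t=(1-t^2)U^0+t^2U^c$. This array is feasible, and $|U^t|_a\le\nu-c_1t^2$. Define

$$
B_j=\{i:|u_{ij}^t|>L\tau_0/(2\sqrt n)\},
$$

and call visit $j$ good if $|B_j|\le c_0n/4$. Since $|U^t|_2\le1$, the fraction of other visits is at most $16/(c_0L^2\tau_0^2)$. For large $L$ this is at most $1/(2\kappa^2)$. Using $\alpha_j\le\kappa\alpha$, we obtain

$$
\frac1J\sum_{j\text{ good}}\alpha_j\ge\frac1{\kappa\alpha}\cdot\frac1J\sum_{j\text{ good}}\alpha_j^2\ge\frac{\alpha}{2\kappa}. \tag{7}
$$

At a good visit, let $H_j$ consist of the vectors that vanish on $B_j$ and are orthogonal to $u_j^t$, to the error vector and to the columns of $X_{T\cup A,j}$. Its dimension is at least $c_0n/2$ for large $n$. Let $\mathcal W$ be the set of arrays with $w_j\in H_j$ and $\|w_j\|_\infty\le n^{-1/2}$ at good visits, and $w_j=0$ at the others.

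For every $W\in\mathcal W$, the array $U^t+c_1tW$ belongs to $\mathcal D(T,A)$. Its scores on $T\cup A$ equal those of $U^t$, and it lies in $\mathcal B$ if $L\tau_0\ge2$. Orthogonality and the triangle inequality in $\ell_{a/2}$ give

$$
|U^t+c_1tW|_a^2\le(\nu-c_1t^2)^2+c_1^2t^2\le\nu^2 .
$$

Let $F(E)=\max_{W\in\mathcal W}\langle U^t+c_1tW,E\rangle$. Since $\langle W,Y^0\rangle=0$, the optimality of $U$ and $U^0$, together with (6), yields

$$
\langle U,E\rangle\ge\langle U,Y\rangle-\langle U^0,Y^0\rangle\ge F(E)-t^2L\sqrt n\,\sigma. \tag{8}
$$

We have $e_j\sim N(0,\alpha_j^2I_n)$. By (F3) and (7), the expectation of $F(E)$ over $E$ is at least $c_2t\sqrt n\,\alpha$.

The function $F$ is $J^{-1/2}$-Lipschitz in the Frobenius norm. By Schur's bound, the covariance of $E$ has operator norm at most $\Lambda\kappa^2\alpha^2$. Thus, outside an event of probability $e^{-2n}$,

$$
F(E)\ge c_2t\sqrt n\,\alpha-2\kappa\alpha\sqrt{\Lambda n/J}.
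$$

There are at most $3^n$ partitions, so this holds for all of them with high probability.

Take $t=c_3\min(1,\alpha/\sigma)$ with $c_3=\min\{1,c_2/(2L)\}$. By A4 and A5, $t\sqrt J\to\infty$ uniformly in $I$. Substitution in (8) proves (ii). None of the constants depends on $\nu\in[\nu_1,1/\mu)$. □

**Proof of Theorem 1.** For $I\subset S$, consider Algorithm 1 applied to the same responses, using only the covariates in $S\setminus I$. Let $U^{I,l}$ be its least-norm dual solution at stage $l$. This array meets the measurability condition of Lemma 1, with $\bar u=L$.

Apply Lemma 1(i) to the irrelevant covariates, with $U=U^{\emptyset,l}$ and $z=2\sqrt{\log p}$. Their conditional means are zero. With high probability, all their scores have norm at most $\mu\nu+o(1)<1$ at all $K$ stages. By (D1), no irrelevant covariate is selected, and the actual run agrees with the run on $S$.

First, we prove part (a). Choose $\varphi'<\varphi$ such that

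$$
\liminf\,(n/s)\{1-(1-\varphi')^K\}>1. \tag{9}
$$

Take $L$, $\nu_1$ and $c_*$ from Lemma 3. Choose $\nu_0\in[\nu_1,1/\mu)$ with $c_*^a+(\mu\nu_0)^a>1$.

Apply Lemma 1(ii) to each $U^{I,l}$ of norm $\nu$, with $z=2(|I|\log s)^{1/2}$. The total failure probability is at most $K\sum_{b\ge1}s^bs^{-2b}\to0$. We work on the event where these bounds and Lemma 3 hold, and claim that at every stage

$$
T_l=S\qquad\text{or}\qquad|T_l\setminus T_{l-1}|>\varphi'(n-|T_{l-1}|). \tag{10}
$$

Suppose not. Put $T=T_{l-1}$, $A=T_l\setminus T$, $I=S\setminus T_l$ and $b=|I|\ge1$. The covariates in $I$ vanish in all minimizers up to stage $l$, so removing them does not change these stages. By (D2) and the uniqueness in Lemma 3(i), the actual dual solution at stage $l$ is $U=U^{I,l}$. Dual feasibility gives

$$
\frac1b\sum_{k\in I}|Z_k(U)|_a^2\le1. \tag{11}
$$

On the other hand, Lemma 3(ii) gives

$$
\frac{\langle U,E\rangle}{\alpha\sqrt b}\ge c_*\min\Big\{\sqrt{\frac nb},\ \frac{\sqrt n\min_{k\in S}|\theta_k|_2}{\sigma}\Big\}.
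$$

The last term in Lemma 1(ii) is $o(\sqrt b)$ uniformly in $I$, because $\log s\le\log p=o(J^{2/a})$.

If $b\le\sqrt n$, the preceding display tends to infinity, so Lemma 1(ii) contradicts (11). If $b>\sqrt n$, the display is at least $c_*$ for large $n$. Lemma 1(ii) then bounds the left side of (11) below by $\{c_*^a+(\mu\nu)^a\}^{2/a}-o(1)>1$. This proves (10).

If $T_K\ne S$, then (10) gives $n-s<n-|T_K|\le(1-\varphi')^Kn$, contrary to (9). This proves part (a).

Next, we prove part (b). Choose $\varphi''\in(\varphi,1)$ with $\limsup(n/s)\{1-(1-\varphi'')^K\}<1$. Partition $S$ into $S_1,\dots,S_{K+1}$ so that $S_{\le l}=S_1\cup\dots\cup S_l$ has $\lceil n\{1-(1-\varphi'')^l\}\rceil$ elements for $l\le K$. Every block has at least $cn$ elements, and

$$
\frac{|S_l|}{n-|S_{\le l}|}\to\frac{\varphi''}{1-\varphi''}>\frac1{\mu^2},\qquad l\le K. \tag{12}
$$

Set $\theta_{kj}=b_l$ on $S_l$, and multiply the errors by $b_{K+2}$, where $1=b_1\ge\dots\ge b_{K+2}>0$ are chosen below. The algorithm is invariant to rescaling $Y$. This model is therefore equivalent to one with the original errors and coefficients $b_l/b_{K+2}$. It satisfies A5 if $b_{K+2}$ is small enough.

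Work on the event of Lemma 2 with $S_0=S_{\le K}$, $\zeta_{kj}\equiv1$ and a small $\delta$. This event does not depend on the $b_l$. For $l\le K$ and $T\subset S_{\le l-1}$, put $A=S_{\le l}\setminus T$. Consider the program on $S_{\le l}$ whose response is the noiseless contribution of $S_{\le l}$. We show that its dual solution $U^0(l,T)$ is unique.

Suppose that a dual solution has $|U|_a<\nu$. Let $\hat\theta$ be a minimizer, and put $h_j=(\theta_{kj}-\hat\theta_{kj})_{k\in S_{\le l}}$. By (D3) and Lemma 2(i),

$$
cL\sqrt n\,\|h_j\|\le u_j'r_j=\sum_{k\in A}Z_{kj}(U)h_{kj}. \tag{13}
$$

Since $\|r_j\|\le3\sqrt n\|h_j\|$, we have $\|u_j\|\ge cL/3$ whenever $h_j\ne0$. For large $L$, it follows that $h_j=0$ at half of the visits or more. Thus $|\hat\theta_k|_\gamma\ge|\theta_k|_\gamma/2$, and $Z_k(U)$ is given on $A$ by (5) with $\hat\theta$ in place of $\theta$.

If $|\hat\theta_{kj}|>\theta_{kj}$, then $Z_{kj}h_{kj}\le0$. Otherwise $|Z_{kj}|\le2$. The right side of (13) is therefore at most $2\sqrt n\|h_j\|$. For large $L$, this forces $h_j=0$ at every visit. Then $Z_{kj}\equiv1$ on $A$, and Lemma 2(iii) with (12) gives $|U|_a>1/\mu$. This contradiction and (D3) establish uniqueness.

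A unique maximizer of a linear function over a compact set is stable under small changes of the function. For each $n$, we may thus choose $b_2,\dots,b_{K+1}$ successively with the following property. Whatever the later, smaller values are, outside an additional event of probability $1/n$, all maximizers of $\langle\cdot,Y\rangle$ over $\mathcal D(T,A)$ have columns within $1/n$ of those of $U^0(l,T)$, for every $T\subset S_{\le l-1}$.

We now show by induction that $T_l\subset S_{\le l}$. Suppose that $T_{l-1}\subset S_{\le l-1}$, and take $I=S\setminus S_{\le l}$ and $U=U^{I,l}$. The curves are constant, so the conditional means in Lemma 1 are

$$
M_k=\frac{\theta_{k1}}{\alpha}\Big(\frac{e_j'u_j}{\alpha}\Big)_{j\le J},\qquad\text{where }\ \frac{\theta_{k1}}{\alpha}\le|S_{l+1}|^{-1/2}\le\frac{C}{\sqrt n}.
$$

The array $E/\alpha$ has the law of a single covariate and is independent of every $U^0(l,T)$. Apply Lemma 1(i) with $z=2\sqrt n$, and take a union bound over at most $2^n$ sets $T$. This gives $\max_T|(e_j'u_j^0/\alpha)_j|_a=o(\sqrt n)$ with high probability. Replacing $U^0(l,T_{l-1})$ by $U$ changes this norm by $o_p(1)$. Hence $\max_{k\in I}|M_k|_a=o_p(1)$.

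Lemma 1(i) also gives $\max_{k\in I}|G_k|_a\le\mu\nu+o_p(1)$. By (D1), no covariate in $I$ is selected at stage $l$. Thus $T_K$ misses all of $S_{K+1}$ with high probability. □

**Proof of Theorem 2.** For $k\in\{s,\dots,p\}$, consider $S=\{1,\dots,s-1,k\}$ with $\theta_{kj}\equiv b$. Draw the coefficients of the first $s-1$ covariates independently and uniformly from $[B,2B]$, where $B\ge b$. All these models belong to the stated class. Let $P_k$ be the resulting law of the data, and let $P_0$ be the law when covariate $k$ is given coefficient zero.

Since $n\le s-1$, the first $s-1$ covariates almost surely span $\mathbb R^n$ at every visit. Given the covariates and errors, adding $bx_{kj}$ is equivalent to shifting the uniform coefficients by a vector that does not depend on $B$. Hence $P_k\to P_0$ in total variation as $B\to\infty$. The events $\{\hat S=\{1,\dots,s-1,k\}\}$ are disjoint, so one of them has $P_0$-probability at most $1/(p-s+1)$. The result follows. □

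**Proof of Theorem 3.** First, we prove part (a). Let $z_0=\{(2-\delta/2)\log p\}^{1/2}$. For a unit vector $u\in\mathbb R^n$, the half-space $\{x:x'u\ge z_0\}$ has Gaussian measure $\pi=p^{-1+\delta/4-o(1)}$.

Half-spaces have VC dimension $n+1$. Apply the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) to the irrelevant covariates at each visit. With high probability, every such half-space contains at least

$$
(p-s)\pi/2-C(n\log p+\log J)>KN \tag{14}
$$

of the vectors $x_{kj}$, $k\notin S$, at every visit $j$.

Run the procedure on the same responses using only the irrelevant covariates. A stage whose common weight is infinite cannot select a new covariate. At any other stage, rescale the objective so that the common weight is one. Choose measurably a subgradient $U$ of the loss, with respect to $\langle\cdot,\cdot\rangle$, that certifies optimality.

At most $KN$ covariates have been selected earlier, and all others satisfy $J^{-1/a}|x_{kj}'u_j|\le|Z_k(U)|_a\le1$. By (14),

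$$
\max_j\|u_j\|\le\bar u:=J^{1/a}/z_0 .
$$

Apply Lemma 1 with $I=S$. The relevant coefficients are equal, so the conditional mean of $x_{kj}$ is $\bar x_j=s^{-1}\sum_{k\in S}x_{kj}$. By A4, $\max_j\|\bar x_j\|\le\sqrt{n/s}+o_p(1)$. Therefore

$$
\max_{k\in S}|M_k|_a\le\bar u\{\sqrt{n/s}+o_p(1)\}\le\Big(\frac{2-\delta}{2-\delta/2}\Big)^{1/2}+o_p(1).
$$

With high probability, Lemma 1(i) gives, for all $k\in S$ and all stages,

$$
|G_k|_a\le\bar u\big\{\mu+2(\Lambda/J)^{1/a}\sqrt{\log(sK)}\big\}=o(1).
$$

All relevant scores thus have norm below one. The argument (D1) applies to any convex loss. It shows, stage by stage, that restoring the relevant covariates leaves the solution set unchanged, and hence leaves the later losses and weights unchanged. None of them is selected.

For part (b), use the loss $\nu J^{-1}\sum_j\|r_j\|$ with

$$
\nu=(J/\Lambda)^{1/a}\{(2+\delta/2)\log p\}^{-1/2}.
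$$

A dual solution of the program restricted to $S$ has $\max_j\|u_j\|\le\nu$. Lemma 1(i) with $z^2=(2+\delta/4)\log p$, followed by (D1), excludes all irrelevant covariates with high probability.

Let $h_j=(\hat\theta_{kj}-\theta_{kj})_{k\in S}$, and let $\epsilon_j$ be the error vector at visit $j$. Compare the objective at $\hat\theta$ and $\theta$, using the subgradient (5) for the penalty. This gives

$$
\sum_j\big(\nu\|X_{S,j}h_j\|-\kappa^{\gamma-1}\sqrt s\,\|h_j\|\big)\le2\nu\sum_j\|\epsilon_j\|.
$$

Here $n/s\to\infty$, so (F1) gives $\|X_{S,j}h\|\ge\{1-o(1)\}\sqrt n\|h\|$ for all $j$ and $h$, with high probability. The sample size condition gives $\nu\sqrt n\ge(1+c)\kappa^{\gamma-1}\sqrt s$. It follows that

$$
\max_{k\in S}|\hat\theta_k-\theta_k|_1\le\frac1J\sum_j\|h_j\|\le C\Big(\frac1N\sum_{i,j}\epsilon_{ij}^2\Big)^{1/2}=o_p\Big(\min_{k\in S}|\theta_k|_1\Big).
$$

Hence every relevant covariate is selected with high probability. □

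## References

Baron, D., Duarte, M.F., Wakin, M.B., Sarvotham, S., Baraniuk, R.G., 2009. Distributed compressive sensing. arXiv:0901.3403.

Belloni, A., Chernozhukov, V., Wang, L., 2011. Square-root lasso: pivotal recovery of sparse signals via conic programming. Biometrika 98, 791–806.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9, 323–375.

Bunea, F., Lederer, J., She, Y., 2014. The group square-root lasso: theoretical properties and fast algorithms. IEEE Trans. Inform. Theory 60, 1313–1325.

Candès, E.J., Wakin, M.B., Boyd, S.P., 2008. Enhancing sparsity by reweighted $\ell_1$ minimization. J. Fourier Anal. Appl. 14, 877–905.

Chen, W.-K., Dafnis, N., Paouris, G., 2015. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Adv. Math. 280, 643–689.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, pp. 317–366.

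Donoho, D.L., Johnstone, I., Montanari, A., 2013. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. IEEE Trans. Inform. Theory 59, 3396–3433.

Hastie, T., Tibshirani, R., 1993. Varying-coefficient models. J. R. Stat. Soc. Ser. B 55, 757–796.

Huang, J., Horowitz, J.L., Wei, F., 2010. Variable selection in nonparametric additive models. Ann. Statist. 38, 2282–2313.

Khajehnejad, M.A., Xu, W., Avestimehr, A.S., Hassibi, B., 2015. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. IEEE Trans. Inform. Theory 61, 5116–5128.

Lyubarskii, Y., Vershynin, R., 2010. Uncertainty principles and vector quantization. IEEE Trans. Inform. Theory 56, 3491–3501.

Negahban, S.N., Wainwright, M.J., 2011. Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. IEEE Trans. Inform. Theory 57, 3841–3863.

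Noh, H., Chung, K., Van Keilegom, I., 2012. Variable selection of varying coefficient models in quantile regression. Electron. J. Stat. 6, 1220–1238.

Obozinski, G., Wainwright, M.J., Jordan, M.I., 2011. Support union recovery in high-dimensional multivariate regression. Ann. Statist. 39, 1–47.

Owen, A.B., 2007. A robust hybrid of lasso and ridge regression. Contemp. Math. 443, 59–72.

Pisier, G., 1989. The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press.

Stojnic, M., Parvaresh, F., Hassibi, B., 2009. On the reconstruction of block-sparse signals with an optimal number of measurements. IEEE Trans. Signal Process. 57, 3075–3085.

Tang, Y., Wang, H.J., Zhu, Z., 2013. Variable selection in quantile varying coefficient models with longitudinal data. Comput. Statist. Data Anal. 57, 435–449.

Vaaler, J.D., 1979. A geometric inequality with applications to linear forms. Pacific J. Math. 83, 543–553.

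Wainwright, M.J., 2009. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inform. Theory 55, 2183–2202.

Wang, L., Li, H., Huang, J.Z., 2008. Variable selection in nonparametric varying-coefficient models for analysis of repeated measurements. J. Amer. Statist. Assoc. 103, 1556–1569.

Wang, W., Liang, Y., Xing, E.P., 2013. Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993.

Wang, Y., Yin, W., 2010. Sparse signal reconstruction via iterative support detection. SIAM J. Imaging Sci. 3, 462–491.

Wei, F., Huang, J., 2010. Consistent group selection in high-dimensional linear regression. Bernoulli 16, 1369–1384.

Yuan, M., Lin, Y., 2006. Model selection and estimation in regression with grouped variables. J. R. Stat. Soc. Ser. B 68, 49–67.

Zhang, T., 2010. Analysis of multi-stage convex relaxation for sparse regularization. J. Mach. Learn. Res. 11, 1081–1107.

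Zou, H., 2006. The adaptive lasso and its oracle properties. J. Amer. Statist. Assoc. 101, 1418–1429.
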